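\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry,enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\1{{\mathbf 1}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\T{{\mathcal T}}
\def\A{{\mathcal A}}
\DeclareMathOperator{\Capa}{Cap}

\title{Global solutions, multiple collisions and polar sets\\ of beta-Jacobi processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the beta-Jacobi system of $n$ repelling particles in $[0,1]$, with parameters $\beta>0$ and $p,q\ge0$. It has a global strong solution, from any initial condition, if and only if $p\wedge q\ge n-1$. When $p\wedge q>n-1$, we determine all the collisions that occur, including multiple collisions at the two edges at the same time. Each boundary face of the state space has an explicit index $\delta$ and is visited at positive times if and only if $\delta<2$. The visiting times then have Hausdorff dimension $1-\delta/2$, with an exact gauge function. Under the same assumption, a criterion in terms of Riesz capacities decides whether any given compact set of configurations is reached. The theorems are proved for particle-dependent Lipschitz drifts and symmetric pair-dependent repulsion constants that are positive for neighbours; the conditions on $p,q$ then become explicit linear inequalities.
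\end{abstract}

\section{Introduction}

Fix $n\ge1$, $\beta>0$, $p,q\ge0$ and a Brownian motion $\mathbf B=(B^1,\dots,B^n)$. The beta-Jacobi process $\Lambda=(\lambda^1,\dots,\lambda^n)$ lives in the closure $\bar D$ of the simplex $D=\{0<x_1<\dots<x_n<1\}$ and solves
\begin{equation}\label{eq:J}\tag{J(p,q)}
d\lambda^i_t=2\sqrt{\lambda^i_t(1-\lambda^i_t)}\,dB^i_t+\beta\Bigg[p-(p+q)\lambda^i_t+\sum_{j\ne i}\frac{\lambda^i_t(1-\lambda^j_t)+\lambda^j_t(1-\lambda^i_t)}{\lambda^i_t-\lambda^j_t}\Bigg]dt .
\end{equation}
We treat it as a special case of
\begin{equation}\label{eq:S}\tag{S}
d\lambda^i_t=2\sqrt{\lambda^i_t(1-\lambda^i_t)}\,dB^i_t+\Bigg[b_i(\lambda^i_t)+\sum_{j\ne i}\beta_{ij}\frac{\lambda^i_t(1-\lambda^j_t)+\lambda^j_t(1-\lambda^i_t)}{\lambda^i_t-\lambda^j_t}\Bigg]dt ,
\end{equation}
where, throughout the paper,
\[
b_i:[0,1]\to\R\text{ is Lipschitz},\qquad \beta_{ij}=\beta_{ji}\ge0,\qquad \beta_{i,i+1}>0 .
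\]
A \emph{global solution} is a continuous adapted $\bar D$-valued process such that, almost surely, the coordinates are distinct for almost every $t$, the drift of each coordinate is locally integrable, and the equations hold in integral form on $\R_+$.

Our starting point is the main theorem of Kahn \cite[Theorem 2.3]{Kahn}. For $\beta<1$, $p\wedge q>n-1$ and $\lambda^2_0(1-\lambda^{n-1}_0)>0$, it provides a unique strong solution to \eqref{eq:J} up to the time
\begin{equation}\label{eq:zeta}
\zeta=\inf\{t\ge0:\lambda^2_t=0\text{ or }\lambda^{n-1}_t=1\}
\end{equation}
at which two particles meet at an edge. It also states that $\zeta=\infty$ if $p\wedge q-n+1\ge1/\beta-1$, and that two collisions between particles are never simultaneous on $(0,\zeta)$. It leaves open whether the solution continues after $\zeta$, whether the condition for $\zeta=\infty$ is sharp, and which collisions occur afterwards. The obstacle is that the noise and the numerator of the interaction both vanish when particles meet at an edge.

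We answer the three questions. Theorem \ref{thm:existence} gives a necessary and sufficient condition for \eqref{eq:S} to be globally well posed, which for \eqref{eq:J} is $p\wedge q\ge n-1$. Our main result, Theorem \ref{thm:collisions}, assumes the strict form of this condition. It determines which faces of $\bar D$ are visited, the size of the sets of visiting times and of visited points, and all compact polar sets. Corollary \ref{cor:jacobi} draws the consequences for \eqref{eq:J}: Kahn's condition for $\zeta=\infty$ is sharp, and simultaneous collisions between particles do occur after $\zeta$, exactly in an explicit range of parameters.

We close this introduction with a review of earlier work. Section \ref{sec:results} contains the statements and Section \ref{sec:properties} some a priori estimates. The two theorems are proved in Sections \ref{sec:existence} and \ref{sec:collisions}. The classical results on which we rely are collected in Section \ref{sec:appendix}.

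\paragraph{Link with matrix and Dunkl processes.}
For $\beta=1,2$ and suitable integers $p,q$, the system \eqref{eq:J} governs the eigenvalues of matrix Jacobi processes \cite{Doumerc,Demni}. Using the multivalued equations of C\'epa and L\'epingle \cite{CL97}, Demni \cite{Demni} solved it when $p\wedge q-n+1>1/\beta$. Graczyk and Ma{\l}ecki \cite{GM} treated $\beta\ge1$. Their $\ell^1$ argument for pathwise uniqueness, also used in \cite{Kahn}, is the one in our Lemma \ref{lem:uniqueness}.

\paragraph{Link with beta-Wishart systems.}
For the analogous system on the half-line, Jourdain and Kahn \cite{JK} built the solution up to the first double collision at zero, and found the thresholds for a group of particles to reach zero. Ma{\l}ecki \cite[Proposition 18]{Mal} continued this solution for all times. His general theory in Weyl chambers uses invariant polynomials and, for degenerate repulsion, assumes a sign condition on the regular drift on every face. Lenczewska, Ma{\l}ecki and So{\l}tysiak \cite{LMS} then solved the signed squared Bessel system for all parameters. They excluded triple collisions away from zero and gave an example of one at zero.

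For \eqref{eq:J} itself, the existence part of Theorem \ref{thm:existence} is the two-edge counterpart of these results. The theorem goes further in giving an exact criterion for unequal coefficients, with no condition at collisions inside $(0,1)$. Like \cite{CL97,Mal,LMS}, we remove boundary terms by showing that local times vanish.

\paragraph{Link with other works on collisions.}
When noise and repulsion do not degenerate, multiple collisions were ruled out in \cite{CL07,Lep} and, for variable coefficients, by Andraus, Hufnagel and Ma{\l}ecki \cite{AHM}. The dimension of the collision times is computed for multivariate Bessel processes in \cite{HA}, and bounded for more general systems in \cite{AHM}. In our normalization the corresponding exponent is $(1-\beta)/2$. The positivity assumptions of \cite{AHM} fail for \eqref{eq:J} at the edges, and we shall see that the conclusions change there.

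Detecting a collision by a sum of squares that behaves like a squared Bessel process is a known device; see \cite{CL07,JK,AHM}, and \cite{FT} for Keller--Segel particles. Kahn \cite[Proposition 2.5]{Kahn} combines it with the function $\arcsin^2\!\sqrt{\cdot}$ and Girsanov's theorem to obtain a one-sided comparison at one edge. We turn this comparison into an exact local representation, valid at every face and including the motion along the face. Capacities then enter through the observation of Molchanov and Ostrovskii \cite{MO} that a Brownian motion watched on the zeros of an independent Bessel process is a stable process. To our knowledge, the classification of all faces, the size of the sets of multiple collision times and the description of polar sets are new even for \eqref{eq:J}.

\section{Results}\label{sec:results}

For $0\le k\le n$, define the \emph{edge indices}
\[
\delta^0_k=\sum_{i\le k}b_i(0)-\sum_{i\le k<j}\beta_{ij},\qquad
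\delta^1_k=-\sum_{i>n-k}b_i(1)-\sum_{i\le n-k<j}\beta_{ij}.
\]
Thus $\delta^0_0=\delta^1_0=0$, and $\delta^0_k$ is the drift of $\lambda^1+\dots+\lambda^k$ when exactly $k$ particles sit at $0$. For \eqref{eq:J},
\begin{equation}\label{eq:indices}
\delta^0_k=k\beta(p-n+k),\qquad \delta^1_k=k\beta(q-n+k).
\end{equation}

\begin{remark}\label{rem:symmetry}
The map $x\mapsto(1-x_n,\dots,1-x_1)$ transforms \eqref{eq:S} into a system of the same form, with drifts $u\mapsto-b_{n+1-i}(1-u)$ and constants $\beta_{n+1-i,n+1-j}$. It exchanges $\delta^0_k$ and $\delta^1_k$, so every argument at the edge $0$ applies at the edge $1$.
\end{remark}

We shall use the following condition and its strict form:
\begin{gather}
\delta^0_1,\delta^1_1\ge0\quad\text{and}\quad\delta^0_k,\delta^1_k>0\ \text{ for }2\le k\le n,\tag{A}\label{eq:A}\\
\delta^0_k,\delta^1_k>0\ \text{ for }1\le k\le n.\tag{A$_+$}\label{eq:A+}
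\end{gather}
For \eqref{eq:J} they read $p\wedge q\ge n-1$ and $p\wedge q>n-1$ respectively.

\begin{theorem}[Global solutions]\label{thm:existence}
The following assertions are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{eq:A} holds.
\item For every $\bar D$-valued $\Lambda_0$ independent of $\mathbf B$, the system \eqref{eq:S} has a global strong solution.
\item The system \eqref{eq:S} has a global weak solution starting from some point of $D$.
\end{enumerate}
In this case the solution is pathwise unique and strong Markov. Under \eqref{eq:A+}, almost surely $\Lambda_t\in D$ for almost every $t$. For \eqref{eq:J} with $p\wedge q<n-1$, no initial condition admits a global solution.
\end{theorem}

To describe the collisions, put $x_0=0$ and $x_{n+1}=1$, and consider the gaps $g_k(x)=x_{k+1}-x_k$ for $0\le k\le n$. A \emph{face} is a nonempty subset of $\bar D$ defined by prescribing which gaps vanish and which are positive. The faces partition $\bar D$, and $D$ is one of them. On a face $F$, there are $k_F$ particles at $0$ and $l_F$ particles at $1$. The other indices split into consecutive blocks $I_1,\dots,I_{d_F}$, one for each occupied position in $(0,1)$, so that $d_F$ is the dimension of $F$. The \emph{index} of $F$ is
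\begin{equation}\label{eq:deltaF}
\delta_F=\delta^0_{k_F}+\delta^1_{l_F}+\sum_{r=1}^{d_F}\Bigg(|I_r|-1+\sum_{i,j\in I_r,\ i<j}\beta_{ij}\Bigg).
\end{equation}
We have $\delta_D=0$, and under \eqref{eq:A+} all other indices are positive. Set $\T_F=\{t>0:\Lambda_t\in F\}$.

We write $\dim$ for the Hausdorff dimension and $\Capa_s$ for the Riesz capacity of order $s$. Thus $\Capa_s(E)>0$ means that some compact subset of $E$ carries a probability measure $\mu$ with $\iint\kappa_s(|x-y|)\,\mu(dx)\mu(dy)<\infty$. Here $\kappa_s(r)$ equals $r^{-s}$ if $s>0$, $\log^+(1/r)$ if $s=0$, and $1$ if $s<0$.

\begin{theorem}[Collisions and polar sets]\label{thm:collisions}
Assume \eqref{eq:A+}, and let $\Lambda$ be the solution to \eqref{eq:S} with any initial condition.
\begin{enumerate}[label=(\roman*)]
\item If $\delta_F\ge2$, then $\T_F=\emptyset$ almost surely.
\item If $F\ne D$ and $\delta_F<2$, then almost surely $\T_F$ is unbounded, its Hausdorff measure for the gauge $r^{1-\delta_F/2}(\log\log(1/r))^{\delta_F/2}$ is nonzero and $\sigma$-finite, and
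\[
\dim\T_F=1-\frac{\delta_F}2,\qquad \dim\{\Lambda_t:t\in\T_F\}=d_F\wedge(2-\delta_F).
\]
\item Let $K\subset\bar D$ be compact. If
\[
\Capa_{d_F+\delta_F-2}(K\cap F)>0\quad\text{for some face }F,
\]
then almost surely $\Lambda$ visits $K$ at arbitrarily large times. Otherwise, almost surely $\Lambda_t\notin K$ for all $t>0$.
\end{enumerate}
\end{theorem}

In the next statement, a type of collision is said to \emph{occur} if it almost surely takes place at arbitrarily large times. By Theorem \ref{thm:collisions}, a type that does not occur almost surely takes place at no positive time.

\begin{corollary}\label{cor:jacobi}
Consider \eqref{eq:J} with $n\ge2$, $\beta>0$ and $p\wedge q>n-1$.
\begin{enumerate}[label=(\roman*)]
\item Let $k,l\ge0$ with $1\le k+l\le n$. Configurations with at least $k$ particles at $0$ and at least $l$ particles at $1$ occur if and only if
\[
\delta:=k\beta(p-n+k)+l\beta(q-n+l)<2 .
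\]
The corresponding set of times then has dimension $1-\delta/2$ almost surely.
\item If $\lambda^2_0(1-\lambda^{n-1}_0)>0$, the time $\zeta$ in \eqref{eq:zeta} is almost surely infinite when $p\wedge q-n+1\ge1/\beta-1$, and almost surely finite otherwise.
\item Double collisions between particles, that is, $\lambda^i_t=\lambda^{i+1}_t$ and $\lambda^j_t=\lambda^{j+1}_t$ for some $1\le i<j\le n-1$, occur if and only if
\[
\big[\,n\ge3\text{ and }3\beta(p\wedge q-n+3)<2\,\big]\quad\text{or}\quad\big[\,n\ge4\text{ and }\beta(p+q-2n+4)<1\,\big].
\]
\item If $\beta<1$, the set of times at which two particles coincide almost surely has dimension
\[
\max\Big\{\frac{1-\beta}2,\ 1-\beta(p\wedge q-n+2)\Big\}.
\]
\end{enumerate}
\end{corollary}

The dimension in (iv) exceeds the usual value $(1-\beta)/2$ exactly when $2\beta(p\wedge q-n+1)<1-\beta$.

\begin{remark}[The borderline case]
The strict inequality $p\wedge q>n-1$ is stated as necessary for global existence in \cite[Remark 2.2]{Kahn}, but the argument given there only excludes $p\wedge q<n-1$. Let $n\ge2$ and $p=n-1\le q$. By \eqref{eq:G} below, the drift of $\lambda^1$ is at most $-\beta(p+q)\lambda^1$. Hence $\lambda^1$ is a nonnegative supermartingale and, while it is positive, the drift of $\sqrt{\lambda^1}$ is at most $-\frac12\min\{1,\beta(p+q)\}$. So $\lambda^1$ reaches $0$ in finite time and stays there, after which the other $n-1$ particles solve J$(p+1,q-1)$. If $q=n-1$, the last particle is trapped at $1$ in the same way. Theorem \ref{thm:collisions} applies to the remaining particles once the trapping has happened.
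\end{remark}

\begin{remark}
For unequal drifts, $\delta^0_k$ need not increase with $k$. Take $n=2$, $b_1(0)=\beta_{12}+2$, $b_2(0)=-\beta_{12}-1$, and $b_1(1),b_2(1)$ negative enough for \eqref{eq:A+} to hold. Then $\delta^0_1=2$ and $\delta^0_2=1$. However strong the repulsion, the first particle hits $0$, and at positive times it only does so together with the second one.
\end{remark}

Theorem \ref{thm:collisions} rests on a local description of the process near a face $F$. Let $\varphi(u)=\arcsin\sqrt u$. For $x\in\bar D$, let $\bar\varphi_r$ be the mean of $\varphi(x_i)$ over $i\in I_r$, and set
\begin{align*}
R(x)&=\sum_{i\le k_F}\varphi(x_i)^2+\sum_{i>n-l_F}\varphi(1-x_i)^2+\sum_{r=1}^{d_F}\sum_{i\in I_r}\big(\varphi(x_i)-\bar\varphi_r\big)^2,\\
Z(x)&=\big(\sqrt{|I_r|}\,\bar\varphi_r\big)_{1\le r\le d_F}\in\R^{d_F}.
\end{align*}
An \emph{$F$-ball} is a set $U=\{x\in\bar D:|x-y|<\rho\}$ with $y\in F$, such that the gaps that are positive on $F$ are positive on $\bar U$. We then have $F\cap U=\{x\in U:R(x)=0\}$. Moreover $Z$ is one-to-one on $F$, and bi-Lipschitz on compact subsets of $F$.

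\begin{proposition}[Local model]\label{prop:model}
Assume \eqref{eq:A+} and let $U$ be an $F$-ball. Let $\Lambda$ start from $x\in U$, and put $\tau=1\wedge\inf\{t:\Lambda_t\notin U\}$. There exist a probability $\Q$ equivalent to $\P$ and processes $\hat R,\hat Z$ such that
\[
R(\Lambda_t)=\hat R_t\quad\text{and}\quad Z(\Lambda_t)=\hat Z_t\qquad\text{for }0\le t\le\tau,
\]
and such that, under $\Q$, $\hat R$ is a squared Bessel process of dimension $\delta_F$ and $\hat Z$ is an independent Brownian motion in $\R^{d_F}$. (For $F=D$, $\hat R\equiv0$.) Moreover $\P(E)\le C_U\,\Q(E)^{1/2}$ for every event $E$, where $C_U$ does not depend on $x$.
\end{proposition}

\section{Properties of the solutions}\label{sec:properties}

Condition \eqref{eq:A} is not assumed in this section. From now on, $L\ge1$ is a common Lipschitz constant of the $b_i$, and $C$ denotes constants that depend only on $n$ and on the coefficients of \eqref{eq:S}. Put
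\[
\sigma(u)=2\sqrt{u(1-u)},\qquad H(u,v)=u(1-v)+v(1-u),\qquad G(u,v)=\frac{H(u,v)}{v-u}\quad(u<v).
\]
On $[0,1]^2$ we have $H\le1$ and $H(u,v)=u(1-u)+v(1-v)+(u-v)^2$, so that
\begin{equation}\label{eq:H}
\sigma(u)^2+\sigma(v)^2\le4H(u,v).
\end{equation}
Direct computation gives, for $0\le u<v\le1$,
\begin{equation}\label{eq:G}
G(u,v)=1+\frac{2u(1-v)}{v-u},\qquad \partial_uG=\frac{2v(1-v)}{(v-u)^2}\ge0,\qquad \partial_vG=-\frac{2u(1-u)}{(v-u)^2}\le0 .
\end{equation}
In particular $G\ge1$ and $G(0,v)=1$. The total force across the $k$-th gap is
\[
\Phi_k(x)=\sum_{i\le k<j}\beta_{ij}G(x_i,x_j).
\]
It is continuous on $\{g_k>0\}$, and $\Phi_0=\Phi_n=0$. With $X=\Lambda$ and $A^k_t=\int_0^t\Phi_k(\Lambda_s)\,ds$, the system \eqref{eq:S} takes the form
\begin{equation}\label{eq:flux}
dX^i_t=\sigma(X^i_t)\,dB^i_t+b_i(X^i_t)\,dt+dA^{i-1}_t-dA^i_t,\qquad1\le i\le n.
\end{equation}
Adding the first $k$ drifts shows that $\Phi_k(\Lambda)$ is locally integrable for any solution. So is each of its nonnegative terms $\beta_{ij}G(\lambda^i,\lambda^j)$.

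\begin{lemma}\label{lem:uniqueness}
If $\Lambda$ and $\tilde\Lambda$ are global solutions driven by the same Brownian motion, then $e^{-Lt}\sum_i|\lambda^i_t-\tilde\lambda^i_t|$ is a supermartingale. In particular, pathwise uniqueness holds.
\end{lemma}

\begin{proof}
Since $|\sigma(u)-\sigma(v)|^2\le|\sigma(u)^2-\sigma(v)^2|\le4|u-v|$, Lemma \ref{lem:localtime} shows that $\lambda^i-\tilde\lambda^i$ has no local time at $0$. Let $s_i=1$ if $\lambda^i>\tilde\lambda^i$ and $s_i=-1$ otherwise. By Tanaka's formula, $\sum_i|\lambda^i-\tilde\lambda^i|$ is a martingale plus the time integral of
\[
\sum_is_i\big(b_i(\lambda^i)-b_i(\tilde\lambda^i)\big)+\sum_{i<j}\beta_{ij}(s_j-s_i)\big(G(\lambda^i,\lambda^j)-G(\tilde\lambda^i,\tilde\lambda^j)\big).
\]
The first sum is at most $L\sum_i|\lambda^i-\tilde\lambda^i|$. If $s_j>s_i$, then $\lambda^i\le\tilde\lambda^i$ and $\lambda^j>\tilde\lambda^j$, so $G(\lambda^i,\lambda^j)\le G(\tilde\lambda^i,\tilde\lambda^j)$ by \eqref{eq:G}. If $s_j<s_i$, the reverse inequality holds. The second sum is therefore nonpositive.
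\end{proof}

\begin{lemma}\label{lem:moments}
Let $X$ be a continuous adapted $\bar D$-valued process satisfying \eqref{eq:flux}, where $A^0,\dots,A^n$ are continuous, adapted and nondecreasing, and
\begin{equation}\label{eq:work}
\sum_{k=0}^ng_k(X_t)\,dA^k_t\le\sum_{i<j}\beta_{ij}\,dt .
\end{equation}
Then, for $y\in\bar D$, any bounded stopping time $\tau$ and $0\le t-s\le1$,
\begin{gather}
\E|X_\tau-y|^2\le\E|X_0-y|^2+C\,\E\tau,\label{eq:second}\\
\E|X_t-X_s|^4+\sum_k\E|A^k_t-A^k_s|^4\le C(t-s)^2.\label{eq:fourth}
\end{gather}
Every global solution to \eqref{eq:S} satisfies \eqref{eq:work}.
\end{lemma}

\begin{proof}
The last assertion follows from $\sum_kg_k(x)\Phi_k(x)=\sum_{i<j}\beta_{ij}H(x_i,x_j)$. Let $y$ be $\bar D$-valued and $\mathcal F_s$-measurable. Summation by parts gives
\[
\sum_{i=1}^n(X^i-y_i)(dA^{i-1}-dA^i)=\sum_{k=0}^n\big(g_k(X)-g_k(y)\big)dA^k .
\]
It\^o's formula and \eqref{eq:work} then yield
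\begin{equation}\label{eq:energy}
|X_t-y|^2+2\sum_kg_k(y)(A^k_t-A^k_s)\le|X_s-y|^2+C(t-s)+M_t,\qquad t\ge s,
\end{equation}
where $M$ is a martingale with $M_s=0$ and $d\langle M\rangle_t\le4|X_t-y|^2dt$. With $s=0$ we get \eqref{eq:second}.

With $y=X_s$ we obtain in turn $\E|X_t-X_s|^2\le C(t-s)$, $\E M_t^2\le C(t-s)^2$, and the bound on $X$ in \eqref{eq:fourth}. With $y_i=i/(n+1)$, inequality \eqref{eq:energy} gives
\[
\sum_k(A^k_t-A^k_s)\le C\big(|X_t-X_s|+(t-s)+|M_t|\big).
\]
The bound on $A$ follows from the Burkholder--Davis--Gundy inequality.
\end{proof}

\begin{lemma}\label{lem:access}
A global solution starting from $x\in D$ satisfies $\P(\Lambda_t\in O)>0$ for every $t>0$ and every nonempty open set $O\subset D$.
\end{lemma}

\begin{proof}
Let $\varphi$ act coordinatewise. As $\sigma\varphi'=1$, we have $d\varphi(\Lambda)=d\mathbf B+c(\varphi(\Lambda))\,dt$ until $\Lambda$ leaves $D$, where $c$ is continuous on the convex open set $\varphi(D)$. Let $V\subset\varphi(D)$ be a compact neighbourhood of a segment from $\varphi(x)$ to a point of $\varphi(O)$. The drift is bounded on $V$. By Girsanov's theorem, under an equivalent probability $\varphi(\Lambda)$ agrees with a Brownian motion until time $t$ or its exit from $V$, whichever comes first. With positive probability, this Brownian motion stays in the interior of $V$ on $[0,t]$ and ends in $\varphi(O)$.
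\end{proof}

\section{Proof of Theorem \ref{thm:existence}}\label{sec:existence}

Clearly (b) implies (c). To prove that (a) implies (b), we truncate the force, confine the process to $\bar D$ by reflection, and show that no boundary term survives in the limit.

\begin{proof}[Proof that (a) implies (b)]
Fix first a starting point $x\in\bar D$.

\emph{Step 1: approximation.} For $N\ge1$, define $\Phi^N_k$ like $\Phi_k$, with $G(u,v)$ replaced by $H(u,v)/(v-u+1/N)$. These functions are continuous on $\bar D$. Lemma \ref{lem:reflected} provides a weak solution $(X^N,A^N,\mathbf B^N)$ of \eqref{eq:flux} in $\bar D$, starting from $x$, with
\[
A^{N,k}_t=\int_0^t\Phi^N_k(X^N_s)\,ds+\ell^{N,k}_t,\qquad 0\le k\le n,
\]
where $\ell^{N,k}$ is nondecreasing and grows only when $g_k(X^N)=0$. Inequality \eqref{eq:work} holds. By \eqref{eq:fourth} and Kolmogorov's criterion, the triples are tight in the space of continuous paths.

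By Skorokhod's representation, we may assume that a subsequence converges almost surely, locally uniformly, to some $(X,A,\mathbf B)$. Then $\mathbf B$ is a Brownian motion in the filtration generated by the limit, and the stochastic integrals converge in probability \cite[Theorem 2.2]{KP}. Thus \eqref{eq:flux} holds, with $A^k$ continuous and nondecreasing.

Put $Y^k=g_k(X)$. On a compact time interval where $Y^k>0$, the process $\ell^{N,k}$ is constant for large $N$, and $\Phi^N_k(X^N)\to\Phi_k(X)$ uniformly. Therefore
\begin{equation}\label{eq:off}
dA^k_t=\Phi_k(X_t)\,dt\quad\text{on }\{t:Y^k_t>0\},\qquad0\le k\le n .
\end{equation}

\emph{Step 2: the gaps have no local time at zero.} For $1\le k\le n-1$, \eqref{eq:H} and \eqref{eq:off} give
\[
\int_0^t\1_{\{Y^k_s>0\}}\frac{d\langle Y^k\rangle_s}{Y^k_s}\le4\int_0^t\1_{\{Y^k_s>0\}}G(X^k_s,X^{k+1}_s)\,ds\le\frac{4A^k_t}{\beta_{k,k+1}}<\infty .
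\]
For $k\in\{0,n\}$, the integral on the left is at most $4t$. Let $V^k$ be the finite variation part of $Y^k$. By Lemma \ref{lem:localtime},
\begin{equation}\label{eq:nolocal}
\1_{\{Y^k=0\}}\,d\langle Y^k\rangle=0,\qquad\1_{\{Y^k=0\}}\,dV^k=0,\qquad0\le k\le n .
\end{equation}

\emph{Step 3: the edges.} For $1\le k\le n$, let $E_k=\{t:X^k_t=0<X^{k+1}_t\}$, where $X^{n+1}\equiv1$. The sum $X^1+\dots+X^k$ is a linear combination of $Y^0,\dots,Y^{k-1}$, which all vanish on $E_k$. By \eqref{eq:nolocal}, its finite variation part
\[
\sum_{i\le k}b_i(X^i)\,dt+dA^0-dA^k
\]
vanishes on $E_k$. On this set $Y^k>0$, so \eqref{eq:off} and $G(0,v)=1$ give $dA^k=\sum_{i\le k<j}\beta_{ij}\,dt$. Hence
\begin{equation}\label{eq:edge}
\1_{E_k}\big(\delta^0_k\,dt+dA^0\big)=0 .
\end{equation}
Under \eqref{eq:A} both terms are nonnegative, so both vanish. By \eqref{eq:off}, $dA^0$ is carried by $\{X^1=0\}=\bigcup_kE_k$, and thus $A^0=0$. Moreover $E_k$ is Lebesgue-null for $k\ge2$, and also for $k=1$ under \eqref{eq:A+}. The symmetric statements hold at the edge $1$; in particular $A^n=0$.

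The first identity in \eqref{eq:nolocal} shows that $\{t:X^k_t=X^{k+1}_t\in(0,1)\}$ is Lebesgue-null. Altogether,
\[
\mathcal N=\{t:Y^k_t=0\text{ for some }1\le k\le n-1\}
\]
is Lebesgue-null, and under \eqref{eq:A+} we have $X_t\in D$ for almost every $t$.

\emph{Step 4: the inner gaps.} Let $\mu_k=\1_{\mathcal N}\,dA^k$, so that $\mu_0=\mu_n=0$. Let $1\le k\le n-1$. Since $\mathcal N$ is Lebesgue-null, \eqref{eq:off} gives $\mu_k=\1_{\{Y^k=0\}}dA^k$. We have
\[
dV^k=\big(b_{k+1}(X^{k+1})-b_k(X^k)\big)dt+2\,dA^k-dA^{k-1}-dA^{k+1},
\]
so \eqref{eq:nolocal} yields
\[
2\mu_k=\1_{\{Y^k=0\}}(\mu_{k-1}+\mu_{k+1})\le\mu_{k-1}+\mu_{k+1}.
\]
For each $t$, the sequence $k\mapsto\mu_k([0,t])$ is therefore convex, nonnegative and zero at both ends. It vanishes identically. Thus $A^k_t=\int_0^t\Phi_k(X_s)\,ds$ for all $k$, and $X$ is a global weak solution to \eqref{eq:S}.

\emph{Step 5: strong solutions.} Lemma \ref{lem:uniqueness} and the Yamada--Watanabe theorem give a strong solution $\Lambda^x$ for every $x\in\bar D$, with the same law as $X$. The constraints in our definition of a solution are measurable properties of the path, so they do not affect this theorem; see \cite{Kurtz}. By Lemma \ref{lem:uniqueness} and the maximal inequality for supermartingales, $x\mapsto\Lambda^x$ is continuous in probability for the topology of locally uniform convergence. It therefore has a version that is a measurable function of $(x,\mathbf B)$. Evaluating it at $x=\Lambda_0$ proves (b).

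Finally, a solution shifted by a finite stopping time solves \eqref{eq:S} for the shifted Brownian motion. Pathwise uniqueness then gives the strong Markov property.
\end{proof}

\begin{proof}[Proof that (c) implies (a)]
Let $\Lambda$ be a global solution starting from a point of $D$. By Remark \ref{rem:symmetry}, it is enough to show that if $\delta^0_k\le0$ for some $k\ge1$, then $\delta^0_k=0$ and $k=1$.

Let $S=\lambda^1+\dots+\lambda^k$. Since $G\ge1$, its drift satisfies
\begin{equation}\label{eq:driftS}
\sum_{i\le k}b_i(\lambda^i)-\Phi_k(\Lambda)\le\delta^0_k+LS .
\end{equation}
We first check that the first zero $T$ of $S$ is finite with positive probability. Let $s_0=1/(4L)$. While $0<S\le s_0$, we have $d\langle S\rangle\ge2S\,dt$, so the drift of $\sqrt S$ is at most
\[
\frac{2LS-1}{4\sqrt S}\le-\frac18 .
\]
The event $\{0<S_1<s_0/4\}$ has positive probability by Lemma \ref{lem:access}. On this event, let $T'$ be the first time after $1$ at which $S$ leaves $(0,s_0)$. By localization and Fatou's lemma, $\sqrt{S_{t\wedge T'}}+(t\wedge T'-1)/8$ is a supermartingale for $t\ge1$. Hence $T'<\infty$ and $\P(S_{T'}=s_0\mid\mathcal F_1)\le1/2$. Consequently $\P(T<\infty)>0$.

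By \eqref{eq:driftS}, $e^{-Lt}S_t+|\delta^0_k|\int_0^te^{-Ls}ds$ is a supermartingale. Comparing its means at the times $T\wedge t$ and $t$, we get
\[
\E\Big[\1_{\{T<t\}}\Big(e^{-Lt}S_t+|\delta^0_k|\int_T^te^{-Ls}ds\Big)\Big]\le0\qquad\text{for all }t .
\]
So $\delta^0_k=0$, and $S$ stays at zero after $T$. As the particles are distinct at almost every time, this forces $k=1$.
\end{proof}

It remains to consider \eqref{eq:J} with, say, $p<n-1$. As observed in \cite{Kahn}, the drift of $\lambda^1$ is then at most $\beta(p-n+1)<0$. A global solution would satisfy $0\le\E\lambda^1_t\le1+\beta(p-n+1)t$ for all $t$, whatever its initial condition. This is impossible, and Theorem \ref{thm:existence} is proved.

\section{Proof of Theorem \ref{thm:collisions}}\label{sec:collisions}

We assume \eqref{eq:A+} throughout this section. We first establish the local model, then find the sets that the model visits, and finally transfer this information to $\Lambda$.

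\begin{proof}[Proof of Proposition \ref{prop:model}]
On $\bar U$, the group at $0$, the blocks $I_r$ and the group at $1$ are uniformly separated from each other. The blocks stay away from both edges, and each edge group stays away from the opposite edge. The function $\psi=\varphi^2$ extends analytically across $0$, with $\psi(u)=u+O(u^2)$. Hence $R$ and $Z$ extend smoothly to a neighbourhood of $\bar U$ in $\R^n$.

For such a function $f$, It\^o's formula gives $df(\Lambda)=\sum_i\sigma(\lambda^i)\partial_if(\Lambda)\,dB^i+\A f(\Lambda)\,dt$ up to $\tau$, where
\[
\A f=\sum_i\Big(\tfrac12\sigma(x_i)^2\partial_i^2f+b_i(x_i)\partial_if\Big)+\sum_{i<j}\beta_{ij}G(x_i,x_j)(\partial_jf-\partial_if).
\]
Put $\Gamma(f,f')=\sum_i\sigma(x_i)^2\partial_if\,\partial_if'$. From $\sigma\varphi'=1$ we obtain
\begin{equation}\label{eq:gamma}
\Gamma(R,R)=4R,\qquad\Gamma(R,Z_r)=0,\qquad\Gamma(Z_r,Z_{r'})=\1_{\{r=r'\}} .
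\end{equation}
We claim that, uniformly over the points of $U$ with distinct coordinates,
\begin{equation}\label{eq:drifts}
\A R=\delta_F+O(\sqrt R),\qquad\A Z_r=O(1).
\end{equation}
We apply $\A$ to each of the sums that make up $R$.

\emph{The edge groups.} Let $k=k_F$ and $f=\sum_{i\le k}\psi(x_i)$. For $i\le k$ we have $x_i\le\psi(x_i)\le R$, so that
\[
\tfrac12\sigma(x_i)^2\psi''(x_i)+b_i(x_i)\psi'(x_i)=b_i(0)+O(R).
\]
For $i<j\le k$, the mean value theorem gives
\[
G(x_i,x_j)\big(\psi'(x_j)-\psi'(x_i)\big)=O\big(H(x_i,x_j)\big)=O(R).
\]
For $i\le k<j$, the difference $x_j-x_i$ is bounded below, and \eqref{eq:G} gives $-G(x_i,x_j)\psi'(x_i)=-1+O(R)$. Therefore $\A f=\delta^0_{k_F}+O(R)$. By symmetry, the group at $1$ contributes $\delta^1_{l_F}+O(R)$.

\emph{The blocks.} Let $f=\sum_{i\in I_r}(\varphi(x_i)-\bar\varphi_r)^2$. Fix $x$, and put $w(u)=(\varphi(u)-\bar\varphi_r)\varphi'(u)$ with $\bar\varphi_r$ frozen at its value at $x$. For $i\in I_r$,
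\[
\partial_if=2w(x_i)=O(\sqrt R),\qquad\tfrac12\sigma(x_i)^2\partial_i^2f=1-\frac1{|I_r|}+O(\sqrt R).
\]
The terms involving $b_i$, and the pairs with exactly one index in $I_r$, thus contribute $O(\sqrt R)$. For $i<j$ in $I_r$, there is $\xi\in(x_i,x_j)$ such that
\begin{align*}
G(x_i,x_j)(\partial_jf-\partial_if)&=2H(x_i,x_j)\,w'(\xi)\\
&=\big(\sigma(\xi)^2+O(\sqrt R)\big)\big(\varphi'(\xi)^2+O(\sqrt R)\big)=1+O(\sqrt R).
\end{align*}
Here we used $2H(\xi,\xi)=\sigma(\xi)^2$, $x_j-x_i=O(\sqrt R)$ and $|\varphi(\xi)-\bar\varphi_r|\le\sqrt R$. Hence
\[
\A f=|I_r|-1+\sum_{i,j\in I_r,\ i<j}\beta_{ij}+O(\sqrt R).
\]
Since $R$ is bounded, adding the contributions proves the first part of \eqref{eq:drifts}. In $\A Z_r$, the only terms with a small denominator are multiples of $G(x_i,x_j)(\varphi'(x_j)-\varphi'(x_i))$ with $i,j\in I_r$. They are bounded by the mean value theorem, and \eqref{eq:drifts} follows.

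\emph{Change of probability.} Suppose that $F\ne D$. Then $d_F\le n-1$, and $R(\Lambda_t)>0$ for almost every $t<\tau$ by Theorem \ref{thm:existence}. Define $W=(W^0,\dots,W^{d_F})$ by $W_0=0$ and
\[
dW^0=\frac{\1_{\{R(\Lambda)>0\}}}{2\sqrt{R(\Lambda)}}\sum_i\sigma(\lambda^i)\partial_iR(\Lambda)\,dB^i,\qquad dW^r=\sum_i\sigma(\lambda^i)\partial_iZ_r(\Lambda)\,dB^i
\]
before $\tau$, and by $dW^0=dB^n$ and $dW^r=dB^r$ afterwards. By \eqref{eq:gamma} and L\'evy's theorem, $W$ is a Brownian motion. When $t<\tau$ and $\Lambda_t\in D$, set
\[
\theta^0_t=\frac{\A R(\Lambda_t)-\delta_F}{2\sqrt{R(\Lambda_t)}},\qquad\theta^r_t=\A Z_r(\Lambda_t),
\]
and set $\theta_t=0$ otherwise. By \eqref{eq:drifts}, $|\theta|$ is bounded by a constant $c_U$ that does not depend on $x$, and $\theta$ vanishes after time $1$. Let
\[
\frac{d\Q}{d\P}=\exp\Big(-\int_0^1\theta_t\cdot dW_t-\frac12\int_0^1|\theta_t|^2dt\Big).
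\]
By Girsanov's theorem, $\hat W=W+\int_0^\cdot\theta_t\,dt$ is a $\Q$-Brownian motion. Since $\E_\Q[(d\P/d\Q)^2]\le e^{c_U^2}$, the Cauchy--Schwarz inequality gives $\P(E)\le C_U\Q(E)^{1/2}$.

Let $\hat Z=Z(x)+(\hat W^1,\dots,\hat W^{d_F})$, and let $\hat R$ be the strong solution to
\[
d\hat R=2\sqrt{\hat R}\,d\hat W^0+\delta_F\,dt,\qquad\hat R_0=R(x).
\]
These processes are independent under $\Q$. Up to $\tau$, we have $Z(\Lambda)=\hat Z$, and $R(\Lambda)$ solves the same equation as $\hat R$. By pathwise uniqueness for this equation, $R(\Lambda)=\hat R$ up to $\tau$. If $F=D$, the same argument applies without the coordinate $W^0$.
\end{proof}

\begin{lemma}\label{lem:modelpolar}
Let $\hat R$ be a squared Bessel process of dimension $\delta\in(0,2)$, or let $\delta=0$ and $\hat R\equiv0$. Let $\hat Z$ be an independent Brownian motion in $\R^d$, $d\ge0$. For a nonempty compact set $K'\subset\R^d$, put
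\[
\mathcal E=\{t>0:\hat R_t=0,\ \hat Z_t\in K'\}.
\]
If $\Capa_{d+\delta-2}(K')=0$, then $\mathcal E=\emptyset$ almost surely, from any starting point. Otherwise there is $z\in K'$ such that $\inf\mathcal E=0$ almost surely when $(\hat R_0,\hat Z_0)=(0,z)$.
\end{lemma}

\begin{proof}
Let $T$ be the first zero of $\hat R$. By Lemma \ref{lem:bessel}, the zero set of $\hat R$ is the closure of $\{T+\eta_u:u>0\}$, where $\eta$ is a stable subordinator of index $1-\delta/2$. For $\delta=0$, take $\eta_u=u$. If $d=0$, the capacity is positive, and the claim follows from $\eta_{0+}=0$.

Let $d\ge1$. By subordination, $(\hat Z_{T+\eta_u})_{u\ge0}$ is an isotropic stable process of index $2-\delta$ starting from $\hat Z_T$. If the capacity is positive, we conclude by Lemma \ref{lem:stable}. If it is zero, the same lemma shows that no time $T+\eta_u$ with $u>0$ belongs to $\mathcal E$. The other zeros of $\hat R$ are $T$ and the times $T+\eta_{u-}$ at the jumps of $\eta$. They form a countable set independent of $\hat Z$. Since $d+\delta-2<d$, the set $K'$ is Lebesgue-null, so almost surely none of these times belongs to $\mathcal E$.
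\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collisions}]
By conditioning on $\Lambda_0$, we may assume that it is deterministic. We write $\P_x$ when $\Lambda_0=x$.

\emph{Step 1: upper bounds.} Cover a face $F$ by countably many $F$-balls. For such a ball $U$ and a rational $s\ge0$, let
\[
J_{U,s}=\big(s,\ (s+1)\wedge\inf\{t\ge s:\Lambda_t\notin U\}\big).
\]
By continuity of the paths, these countably many intervals cover $\T_F$. Apply the Markov property at time $s$ and Proposition \ref{prop:model}. Up to a time shift, $\T_F\cap J_{U,s}$ consists of positive zeros of $\hat R$, and $Z(\Lambda)=\hat Z$ at these times. Almost sure properties under $\Q$ also hold under $\P$, and $Z$ is bi-Lipschitz on compact subsets of $F$. We deduce the following, almost surely.
\begin{itemize}
\item If $\delta_F\ge2$, then $\T_F=\emptyset$ by Lemma \ref{lem:bessel}(a). This proves (i).
\item If $0<\delta_F<2$, then $\T_F$ has $\sigma$-finite measure for the gauge in (ii), and $\dim\Lambda(\T_F)\le d_F\wedge(2-\delta_F)$, by Lemma \ref{lem:bessel}(c).
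\item If $\delta_F<2$, a given compact subset of $F$ with zero capacity of order $d_F+\delta_F-2$ is not visited at positive times, by Lemma \ref{lem:modelpolar}.
\end{itemize}
For a compact set $K\subset\bar D$, each $K\cap F$ is a countable union of compact sets. The second half of (iii) follows.

\emph{Step 2: open sets are reached uniformly.} Let $O\subset D$ be open and nonempty, and let $x\in\bar D$. By Theorem \ref{thm:existence} and Fubini's theorem, $\P_x(\Lambda_s\in D)=1$ for some $s\in(0,1)$. Lemma \ref{lem:access} and the Markov property then give $\P_x(\Lambda_1\in O)>0$. This probability is lower semicontinuous in $x$ by Lemma \ref{lem:uniqueness}. As $\bar D$ is compact,
\begin{equation}\label{eq:uniform}
c(O):=\inf_{x\in\bar D}\P_x(\Lambda_1\in O)>0 .
\end{equation}

\emph{Step 3: sets of positive capacity are visited.} To prove the first half of (iii), we may replace $K$ by a compact subset of a face $F$ with positive capacity of order $d_F+\delta_F-2$. Subsets of $\R^d$ have zero capacity of every order $s\ge d$, so $\delta_F<2$. Apply Lemma \ref{lem:modelpolar} to $K'=Z(K)$, and write the point it provides as $z=Z(y)$ with $y\in K$.

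Let $U$ be an $F$-ball with centre $y$ and radius $\rho$. For $x\in U$ and $0<\epsilon<1$, inequality \eqref{eq:second} at time $\tau\wedge\epsilon$ gives
\[
\P_x(\tau\le\epsilon)\le\rho^{-2}\big(|x-y|^2+C\epsilon\big).
\]
Fix $\epsilon$ such that this bound is at most $1/4$ for all $x$ close to $y$.

For $0<s<\epsilon$, let $u_s(r,w)$ be the probability that $\mathcal E\cap[s,\epsilon]=\emptyset$ when the model $(\hat R,\hat Z)$ starts from $(r,w)$. By the choice of $z$, $u_s(0,z)\to0$ as $s\to0$. Fix $s$ such that $C_Uu_s(0,z)^{1/2}<1/4$. The density of the model at time $s$ is continuous in the starting point. (If $F=D$, then $r=0$ and only $\hat Z$ is involved.) By the Markov property at time $s$ and Scheff\'e's lemma, $u_s$ is continuous. Proposition \ref{prop:model} therefore gives, for $x$ close to $y$,
\[
\P_x\big(\mathcal E\cap[s,\epsilon]=\emptyset\big)\le C_U\,u_s\big(R(x),Z(x)\big)^{1/2}\le\tfrac14 .
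\]
If $t\in\mathcal E$ and $t<\tau$, then $\Lambda_t\in F$ and $Z(\Lambda_t)\in Z(K)$, so $\Lambda_t\in K$. We have thus found a nonempty open set $O\subset D$ such that
\[
\P_x\big(\Lambda_t\in K\text{ for some }t\in(0,1)\big)\ge\tfrac12\qquad\text{for all }x\in O .
\]
By \eqref{eq:uniform} and the Markov property, for every integer $j\ge0$ the conditional probability given $\mathcal F_{2j}$ of a visit to $K$ during $[2j+1,2j+2]$ is at least $c(O)/2$. The conditional Borel--Cantelli lemma completes the proof of (iii).

\emph{Step 4: lower bounds.} Let $F\ne D$ with $\delta_F<2$. Let $K\subset F$ be a closed $d_F$-dimensional ball, or $K=F$ if $F$ is a vertex. As $d_F+\delta_F-2<d_F$, it has positive capacity. By Step 3, $\T_F$ is almost surely unbounded, and the first visit to $K$ after time $1$ is finite.

By the strong Markov property at this visit, it suffices to prove the lower bounds in (ii) for a starting point $x\in F$. Apply Proposition \ref{prop:model} to an $F$-ball centred at $x$. Then $\hat R_0=0$ and $\tau>0$. By Lemma \ref{lem:bessel}(c), almost surely, for every rational $\epsilon>0$, the zeros of $\hat R$ in $(0,\epsilon]$ have positive measure for the gauge in (ii), and their image under $\hat Z$ has dimension $d_F\wedge(2-\delta_F)$. Choosing $\epsilon<\tau$ gives the two lower bounds. Finally, a set with nonzero $\sigma$-finite measure for this gauge has dimension $1-\delta_F/2$.
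\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jacobi}]
Each type of collision in the statement is a finite union of faces. By Theorem \ref{thm:collisions}, it occurs if and only if the smallest index $\delta$ of these faces is less than $2$, and its set of times then has dimension $1-\delta/2$. The edge indices \eqref{eq:indices} increase with $k$, and a block of size $m$ contributes $(m-1)(1+m\beta/2)$ to \eqref{eq:deltaF}.

In (i), the smallest index is $\delta^0_k+\delta^1_l$. Assertion (ii) follows from the cases $(k,l)=(2,0)$ and $(0,2)$. In (iv), the smallest index is $\min\{1+\beta,\delta^0_2,\delta^1_2\}$.

For (iii), note that a face has index larger than $2$ if it has a block of size at least $3$, or two blocks of size $2$. The other faces with a double collision have one of the following features.
\begin{itemize}
\item At least three particles sit at one edge. This requires $n\ge3$, and the smallest index is $3\beta(p\wedge q-n+3)$.
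\item Two particles sit at each edge. This requires $n\ge4$, and the smallest index is $2\beta(p+q-2n+4)$.
\item Two particles sit at one edge, say $0$, and there is a block of size $2$. The index is at least $1+\beta(2(p-n)+5)$. Since $p-n>-1$, we have $3(p-n+3)<2(2(p-n)+5)$. If the index is less than $2$, it follows that $3\beta(p-n+3)<2$, so the first type already occurs.\qedhere
\end{itemize}
\end{proof}

\section{Appendix}\label{sec:appendix}

The first assertion of the next lemma is \cite[Lemma IX.3.3]{RY}. The second one follows from Tanaka's formula for $Y^+=Y$, which then reads $\1_{\{Y=0\}}dY=0$.

\begin{lemma}[Local times]\label{lem:localtime}
Let $Y$ be a continuous semimartingale with finite variation part $V$. If $\int_0^t\1_{\{Y_s>0\}}Y_s^{-1}d\langle Y\rangle_s<\infty$ almost surely for all $t$, then the right local time of $Y$ at $0$ vanishes. If in addition $Y\ge0$, then $\1_{\{Y=0\}}d\langle Y\rangle=0$ and $\1_{\{Y=0\}}dV=0$.
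\end{lemma}

The following is Tanaka's weak existence theorem for normal reflection in a convex domain \cite[Section 4]{Tan}, written for $D$. The reflection term has the stated form because each inward normal at $x$ is a unique nonnegative combination of the vectors $\nabla g_k$ with $g_k(x)=0$.

\begin{lemma}[Reflected equations]\label{lem:reflected}
Let $c:\bar D\to\R^n$ be continuous and let $x\in\bar D$. On some filtered probability space, there exist a Brownian motion $\mathbf B$, a continuous adapted $\bar D$-valued process $X$ starting from $x$, and continuous adapted nondecreasing processes $\ell^0,\dots,\ell^n$ starting from $0$, such that
\[
dX^i=\sigma(X^i)\,dB^i+c_i(X)\,dt+d\ell^{i-1}-d\ell^i,\qquad g_k(X)\,d\ell^k=0 .
\]
\end{lemma}

In the next lemma, (a) can be found in \cite[Section XI.1]{RY} and (b) in \cite{MO}. The statement on Hausdorff measure in (c) is due to Taylor and Wendel \cite{TW}. The one on images follows, by conditioning on $\hat R$, from McKean's theorem \cite[Theorem 4.33]{MP}: for a fixed closed set $E\subset\R_+$, $\dim\hat Z(E)=d\wedge2\dim E$ almost surely.

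\begin{lemma}[Squared Bessel processes]\label{lem:bessel}
Let $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item The equation $d\hat R=2\sqrt{\hat R}\,dW+\delta\,dt$ has a pathwise unique strong solution from every $r\ge0$. Its transition density on $(0,\infty)$ is continuous in $r\in[0,\infty)$. If $\delta\ge2$, almost surely $\hat R_t>0$ for all $t>0$.
\item If $\delta<2$, the first zero $T$ of $\hat R$ is finite. The zero set $\mathcal Z$ is the closure of $\{T+\eta_u:u>0\}$, where $\eta$ is a stable subordinator of index $1-\delta/2$, determined by $\hat R$ and independent of $T$.
\item Let $\delta<2$, and let $\hat Z$ be an independent Brownian motion in $\R^d$. Almost surely, for all rational $t>T$, the set $\mathcal Z\cap[0,t]$ has positive finite Hausdorff measure for the gauge $r^{1-\delta/2}(\log\log(1/r))^{\delta/2}$, and $\dim\hat Z(\mathcal Z\cap[0,t])=d\wedge(2-\delta)$.
\end{enumerate}
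\end{lemma}

The last lemma combines the capacity test for stable processes with the fact that their semipolar sets are polar in the symmetric case; see \cite[Chapter VI]{BG} and \cite[Sections 42--43]{Sato}.

\begin{lemma}[Stable processes]\label{lem:stable}
Let $\xi$ be an isotropic stable process of index $\gamma\in(0,2]$ in $\R^d$, $d\ge1$, and let $K\subset\R^d$ be compact. If $\Capa_{d-\gamma}(K)=0$, then from any starting point, almost surely $\xi_u\notin K$ for all $u>0$. Otherwise there is $z\in K$ such that, starting from $z$, $\inf\{u>0:\xi_u\in K\}=0$ almost surely.
\end{lemma}

\end{document}
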